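\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{TRBoost Revisited: A Short Proof and a Correction of its Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient Boosting Machines build an ensemble by minimizing local models of a loss. TRBoost, due to Luo, Wei, Man and Xu, controls these models by a trust region. Its convergence theorem asserts an $O(1/T)$ rate for absolute error, a quadratic rate for squared error and a linear rate for Logistic loss. As printed, that theorem is false, so it cannot be proved without qualification. We give a short, self-contained proof of a corrected theorem. It covers the cases argued in the original paper: the two regression losses on one instance, and Logistic loss with trees. The Logistic case needs one Taylor expansion and one application of the Cauchy--Schwarz inequality. Its linear rate follows from weak learnability alone if the algorithm stores a trust-region radius. If it stores a positive multiplier, as the published algorithm does, the linear bound holds while the Hessians stay above a fixed level, and the true asymptotic rate is $\Theta(1/T)$. A dataset of three points shows that neither regression rate extends to weak trees.
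\end{abstract}

\section{Introduction}
Gradient Boosting Machines (GBMs) add one weak learner at a time, using a linear or quadratic model of the training loss \citep{fht,friedman,xgboost}. A quadratic model is useful only where it is accurate. TRBoost \citep{luo} therefore restricts each step, and compares the actual reduction of the loss with the predicted one. The main theorem of that paper claims an $O(1/T)$ rate for mean absolute error (MAE), a quadratic rate for mean squared error (MSE), and a linear rate for Logistic loss. All our comments refer to its arXiv text.

The original argument treats the regression losses on one instance and omits their tree case. For Logistic loss with trees, it uses clamped probabilities, a cap on the multiplier, a bound on Newton steps, a comparison of the Newton decrement with the loss, three forms of weak learnability, and several Hessian estimates. One of these estimates takes for granted that the Hessians have a positive lower bound. No such bound can last if the loss tends to zero.

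Most of this machinery can be avoided. The ratio test already certifies progress whenever it leaves the trust region unchanged. It is enough to bound the predicted reduction from below and to control the iterations in which the region shrinks.

Our contributions are the following.
\begin{itemize}
\item We prove the three rates, with explicit hypotheses, in about one page (Theorem~\ref{thm.main}). The proof cites no lemma and needs no clamping, cap or matrix inequality. It also accounts for rejected steps and for the adaptive update.
\item We show that the unqualified statement is false for each of the three losses (Propositions~\ref{prop.mult} and~\ref{prop.three}). Theorem~\ref{thm.main} falls short of the printed statement for this reason.
\item We find the rates that hold for the published algorithm with weak trees: linear for MSE, and $\Theta(1/T)$ for Logistic loss with a positive multiplier.
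\end{itemize}

\section{Backgrounds}
\subsection{Gradient Boosting and Related Work}
The analysis of \citet{luo} follows \citet{sun}, who treat LogitBoost with clamped probabilities. \citet{telgarsky} proves a linear rate for boosting with line search under weak learnability. We take from that work the idea of comparing the gradient, the Hessian and the loss on a level set. \citet{grubb} prove a linear rate for smooth, strongly convex losses, and show that gradient boosting can fail for nonsmooth ones.

More recently, \citet{zoz1,zoz2} obtained linear rates for Newton boosting with Hessian-dominated losses. They assume strong convexity or semi-strong self-concordance, and the unregularized Logistic loss has neither property. The first of these papers also mentions clipped leaf values, combined with a change-of-Hessian estimate, as an alternative route. Our treatment of the radius form is of that kind. \citet{vpboost} prove convergence to stationarity for trust-region boosting with smooth learners.

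Our tools are known. Bounding the predicted reduction and showing that the radius stops shrinking is the classical plan of trust-region analysis \citep[Chapter~4]{nocedal}. The multiplicative stability of the Logistic Hessian appears in \citet{bach} and \citet{sun}, and \citet{cohen} and \citet{ksj} use such stability for Newton steps of bounded size. For gradient descent on separable data, constant step sizes give a loss of order $1/T$ \citep{soudry}, while growing step sizes give a linear rate \citep{axiotis}. The two forms of TRBoost below show the same contrast.

\subsection{Trust-region Boosting Tree}
\textbf{Objective.}
Given $n$ instances $(\mathbf{x}_i,y_i)$, let $L_t=\sum_i l(y_i,F_t(\mathbf{x}_i))$ be the loss after $t$ iterations. Dividing by $n$ does not affect the rates. The losses, with their gradients $g$ and Hessians $h$ in $F$, are
\[
\begin{array}{llll}
\text{MAE:} & l=|F-y|, & g=\operatorname{sgn}(F-y), & h=0,\\[2pt]
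\text{MSE:} & l=(F-y)^2, & g=2(F-y), & h=2,\\[2pt]
\text{Logistic:} & l=-y\log p-(1-y)\log(1-p), & g=2(p-y), & h=4p(1-p).
\end{array}
\]
Here $\operatorname{sgn}0=0$, and in the last line $y\in\{0,1\}$ and $p=e^F/(e^F+e^{-F})$. We omit the index $t$ within an iteration.

\medskip\noindent\textbf{Leaf Values.}
The new tree partitions the instances into leaves $I_j$ of sizes $n_j\ge1$. Put $G_j=\sum_{i\in I_j}g_i$ and $H_j=\sum_{i\in I_j}h_i$. The value of leaf $j$ is
\begin{equation}\label{e.leaf}
C_j=\frac{-G_j}{H_j+\lambda_j},
\end{equation}
with $C_j=0$ if $G_j=0$. We distinguish two choices of $\lambda_j\ge0$.
\begin{itemize}
\item The \emph{radius form} stores $r>0$ and minimizes $G_jC+\frac12H_jC^2$ over $|C|\le r$. Thus $\lambda_j=\max\{0,|G_j|/r-H_j\}$. This is the subproblem from which \citet{luo} derive TRBoost, with a common radius for all leaves.
\item The \emph{multiplier form} stores $\alpha,\beta\ge0$ and takes $\lambda_j=\alpha n_j+\beta$. This is their published algorithm. We write $\mu=\alpha+\beta$, so that $\mu\le\lambda_j\le n_j\mu$. For MAE it requires $\mu>0$.
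\end{itemize}

\noindent\textbf{Update Strategy.}
Let $A$ be the reduction of the loss obtained by adding the tree. By \eqref{e.leaf}, the predicted reduction is
\begin{equation}\label{e.pred}
P=-\sum_j\Big(G_jC_j+\tfrac12H_jC_j^2\Big)=\sum_j\Big(\tfrac12H_j+\lambda_j\Big)C_j^2 .
\end{equation}
We use the standard ratio $\rho=A/P$, which is the first of the two ratios in \citet{luo}. If $P=0$, the tree is zero and we put $\rho=1$. Fix $0\le\eta<\epsilon_1<1<\epsilon_2$ and $\gamma>1$.\footnote{The original also allows $\eta=\epsilon_1$. We exclude this endpoint, since a ratio equal to $\eta$ would then leave the whole state unchanged.} The tree is added if $\rho>\eta$. If $\rho\notin[\epsilon_1,\epsilon_2]$, the iteration \emph{shrinks}: it divides $r$ by $\gamma$, or multiplies $\alpha$ and $\beta$ by $\gamma$. Hence $L_t$ never increases, and
\begin{equation}\label{e.test}
L_{t+1}\le L_t-\epsilon_1P\quad\text{unless iteration $t$ shrinks.}
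\end{equation}

\noindent\textbf{Weak Learnability.}
Write $W=\sum_i|g_i|$.
\begin{assumption}\label{a.weak}
There is $\delta\in(0,\frac12]$ such that the tree used in each iteration satisfies $\sum_j|G_j|\ge2\delta W$.
\end{assumption}
This follows from the condition used by \citet{luo}, that the tree has weighted error rate at most $\frac12-\delta$ on each leaf. Indeed, with weights $|g_i|$ and classes given by the signs of $g_i$, that condition gives $|G_j|\ge2\delta\sum_{i\in I_j}|g_i|$ for each $j$. On one instance the assumption holds with $\delta=\frac12$.

\section{Theoretical Analysis}
We first prove the three rates, and then explain why their hypotheses are needed.

\subsection{Convergence analysis}
\begin{theorem}[Convergence rate of TRBoost]\label{thm.main}
Let $F_0$ be arbitrary, and in the radius form let $r_0>0$ be arbitrary.
\begin{enumerate}[(a)]
\item \textbf{MAE.} On one instance, in either form, $L_T$ decays geometrically. In particular, $L_T=O(1/T)$.
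\item \textbf{MSE.} On one instance, and more generally if every leaf holds one instance, the rate is quadratic. The radius form satisfies $L_{t+1}\le L_t^2/(4r_0)^2$, and the multiplier form with $\mu_0=0$ satisfies $L_1=0$.
\item \textbf{Logistic loss.} Let $n$ be arbitrary and let Assumption~\ref{a.weak} hold. In the radius form there are $c\in(0,1)$ and $N\ge0$ such that, for all $T$,
\[
L_T\le(1-c)^{T-N}L_0 .
\]
In the multiplier form with $\mu_0>0$, such a bound holds for every $T$ before which all $h_i$ have stayed at or above a given $h_{\min}>0$. Here $c$ depends on $h_{\min}$, and neither $c$ nor $N$ depends on $T$.
\end{enumerate}
\end{theorem}

The choice $\mu_0=0$ in (b) and the lower bound $h_{\min}$ in (c) are both used in the original proof.

\subsubsection{One-Instance Example}
\begin{proof}[Proof of (a)]
The two forms coincide, with $r=1/\mu$. We may assume that the loss never reaches zero, since it would then stay there. Each proposed step moves $F$ a distance $r$ towards $y$, so $P=r$.

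If $L_t\ge r_t$, the step does not pass $y$, and $\rho=1$. A shrinking iteration therefore has $L_{t+1}\le L_t<r_t=\gamma r_{t+1}$. By induction, $L_t\le Kr_t$ for all $t$, where $K=\max\{\gamma,L_0/r_0\}$.

By \eqref{e.test}, every iteration either divides $r_t$ by $\gamma$ or reduces $L_t$ by at least $\epsilon_1r_t\ge\epsilon_1L_t/K$. So the product $L_tr_t$ contracts by the factor $\theta=\max\{1/\gamma,\,1-\epsilon_1/K\}<1$, and
\[
L_T^2\le KL_Tr_T\le KL_0r_0\,\theta^T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
The quadratic model is exact, so $\rho=1$. Every step is accepted and none shrinks. With $\mu_0=0$ the step is $y-F$, and $L_1=0$. In the radius form, each error $e=|F-y|$ becomes $\max\{e-r_0,0\}$. This is at most $e^2/(4r_0)$, because $(e-2r_0)^2\ge0$. Now square, sum over the instances, and use $\sum_i e_i^4\le L_t^2$.
\end{proof}

\subsubsection{Tree model case}
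Put $D=\sum_j(H_j+\lambda_j)$. For any of the three losses, Assumption~\ref{a.weak}, the Cauchy--Schwarz inequality and \eqref{e.pred} give
\begin{equation}\label{e.cs}
(2\delta W)^2\le\Big(\sum_j(H_j+\lambda_j)|C_j|\Big)^2\le D\sum_j(H_j+\lambda_j)C_j^2\le2DP .
\end{equation}

\begin{proof}[Proof of (c)]
For Logistic loss, $|g_i|=2(1-e^{-l_i})$ and $h_i=2|g_i|e^{-l_i}$. Since $1-e^{-l}\ge l/(1+l)$ and $l_i\le L_0$, we have
\begin{equation}\label{e.logistic}
\sum_i h_i\le2W,\qquad \frac{2L_t}{1+L_0}\le W\le2L_t .
\end{equation}
In particular $W>0$, so $P>0$ by \eqref{e.cs}.

\emph{Only finitely many iterations shrink.}
All leaf values satisfy $|C_j|\le s$, where $s=r$ in the radius form and $s=2n/\mu$ in the multiplier form. Since $h=\cosh^{-2}F$, we have $|(\log h)'|=2|\tanh F|\le2$. Along the step, each Hessian therefore changes by a factor between $e^{-2s}$ and $e^{2s}$. Taylor's theorem and \eqref{e.pred} give
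\[
|A-P|\le(e^{2s}-1)\sum_j\tfrac12H_jC_j^2\le(e^{2s}-1)P .
\]
So no iteration shrinks once $s\le s_*:=\frac12\log\min\{2-\epsilon_1,\epsilon_2\}$. Each shrinking iteration divides $s$ by $\gamma$, so there are at most $N=\max\{0,\lceil\log_\gamma(s_0/s_*)\rceil\}$ of them.

\emph{Every other iteration contracts the loss.}
In the radius form, $\sum_j\lambda_j\le W/r$. In the multiplier form, $\sum_j\lambda_j\le n\mu\le2\mu W/h_{\min}$, by the first inequality in \eqref{e.logistic}. The same inequality now gives $D\le KW$, where
\[
K=2+\gamma^N/r_0\qquad\text{or}\qquad K=2+2\gamma^N\mu_0/h_{\min},
\]
respectively. By \eqref{e.cs} and \eqref{e.logistic},
\[
P\ge\frac{2\delta^2W}{K}\ge\frac{4\delta^2}{K(1+L_0)}\,L_t .
\]
The claim follows from \eqref{e.test}, with $c=4\epsilon_1\delta^2/(K(1+L_0))<1$.
\end{proof}

\subsection{Discussions on the Hypotheses}
The two propositions below are proved in Appendix~\ref{app}. The proof of Theorem~\ref{thm.main} does not use them.

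\subsubsection{Impact of the multiplier}
\citet{luo} assume that $\mu$ is capped at some $\mu_{\max}$. For Logistic loss, the proof above shows that $\mu$ stays bounded without a cap. The obstacle to a linear rate is that $\mu$ never decreases.

\begin{proposition}\label{prop.mult}
Consider the multiplier form with $\mu_0>0$.
\begin{enumerate}[(a)]
\item For MAE and any cap $\mu_{\max}\ge\mu_0$, there is a one-instance problem on which $L_T=L_0>0$ for all $T$.
\item For MSE, any data and any trees, $L_{t+1}\ge\big(\frac{\mu_0}{2n+\mu_0}\big)^2L_t$.
\item For Logistic loss, any data and any trees, $\liminf_{T\to\infty}TL_T\ge\mu_0/8$, with or without a cap. Without a cap and under Assumption~\ref{a.weak}, $L_T=\Theta(1/T)$.
\end{enumerate}
\end{proposition}

For example, take one instance with $y=1$, $F_0=0$ and $\mu_0=\mu_{\max}=1$, the value suggested in the original proof. Weak learnability holds, and the clamp never acts because $p\ge\frac12$ throughout. All the stated assumptions of \citet{luo} are met, yet (c) excludes a linear rate. Their contraction factor $1-h/(2(h+\mu))$ is less than one at each step, but tends to one. More generally, $\sum_i h_i\le4L_t$ by \eqref{e.logistic}, so a lower bound $h_{\min}$ can hold only for finitely many iterations of a convergent run. The radius form avoids this problem because its multipliers decrease with the gradient.

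\subsubsection{Impact of weak trees}
\begin{proposition}\label{prop.three}
Take inputs $(1,2,3)$, labels $(0,1,0)$, and threshold trees with at most two leaves. For all binary labels and nonnegative weights on these inputs, some such tree has weighted error at most $\frac37$ of the weight of each leaf. Nevertheless, the following hold however the trees are selected.
\begin{enumerate}[(a)]
\item For MAE with $F_0=0$, in either form, $L_T=1$ for all $T$.
\item For MSE with $F_0=0$, and with $\mu_0=0$ or $r_0\ge1$, $L_T\ge4^{-T}$ for all $T$.
\item For Logistic loss with $F_0=2$ and $\mu_0=0$, $L_T=L_0$ for all $T$.
\end{enumerate}
In each case the infimum of the loss over ensembles is zero.
\end{proposition}

Together, the two propositions show that on this dataset, with these starting points, no value of $\mu_0$ gives the published algorithm any of the three claimed rates.

Inequality \eqref{e.cs} shows what remains true for regression trees under Assumption~\ref{a.weak}. For MSE we have $\rho=1$ and $4L_t\le W^2\le4nL_0$. Thus $D\le\bar D$, where $\bar D=n(2+\mu_0)$ in the multiplier form and $\bar D=2n+2\sqrt{nL_0}/r_0$ in the radius form. We obtain the linear rate
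\[
L_{t+1}\le(1-8\delta^2/\bar D)L_t .
\]
For MAE, the original argument treats the linear model as exact, which fails when a step passes a label. On a run where the model is exact, we have $\rho=1$ and $D\le n\mu_0$ or $D\le n/r_0$. Also $W\ge1$ while $L_t>0$. By \eqref{e.cs}, the loss on such a run falls by at least a fixed amount per iteration until it is zero.

\section{Conclusions and Future Work}
The ratio test gives a short route to the convergence rates of TRBoost. All three rates hold on one instance for the radius form, and the Logistic rate extends to weak trees. For the published multiplier form, we recover the one-instance regression rates and the Logistic bound under a Hessian lower bound. The unqualified theorem is false.

Two questions remain. Our Logistic constant contains the total initial loss, which usually grows with $n$, and we have not determined the best dependence on $n$. It would also be useful to find a modification of the ratio test and the leaf values that gives an $O(1/T)$ rate for MAE with weak trees.

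\appendix
\section{Proofs of the Propositions}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop.mult}]
(a) Start with $L_0=1/(3\mu_{\max})$. Every proposed step has length $1/\mu\ge3L_0$. It would increase the loss, so it is rejected.

(b) Every step is accepted. On leaf $j$, it multiplies the mean residual by $\lambda_j/(2n_j+\lambda_j)\ge\mu_0/(2n+\mu_0)$ and does not change the deviations from that mean. The loss on the leaf is $n_j$ times the squared mean plus the sum of the squared deviations. The bound follows.

(c) By convexity, $\lambda_j\ge\mu_0$ and \eqref{e.logistic},
\[
A\le-\sum_jG_jC_j\le\frac{W^2}{\mu_0}\le\frac{4L_t^2}{\mu_0}.
\]
Thus $L_{t+1}\ge L_t(1-4L_t/\mu_0)$, whether or not the tree is accepted. The sequence $L_t$ is positive and nonincreasing. If its limit is positive, the lower bound is immediate. Otherwise $4L_t/\mu_0\le\frac12$ for all large $t$. Since $(1-x)^{-1}\le1+2x$ on $[0,\frac12]$, we then have $1/L_{t+1}\le1/L_t+8/\mu_0$. Summing gives the lower bound.

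For the upper bound, the count of shrinking iterations in the proof of Theorem~\ref{thm.main}(c) did not use $h_{\min}$. Since $h_i\le1$, it gives $D\le n(1+\gamma^N\mu_0)$. By \eqref{e.test}, \eqref{e.cs} and \eqref{e.logistic}, there is $c'>0$ such that $L_{t+1}\le L_t-c'L_t^2$ in all but at most $N$ iterations. Each such iteration increases $1/L_t$ by at least $c'$. Hence $L_T\le1/(c'(T-N))$ for $T>N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.three}]
The available partitions are $\{1\},\{2,3\}$, its mirror image, and the single leaf. Sums of such trees realize every function on the three inputs, so each loss has infimum zero.

If a labeling does not alternate, some partition has pure leaves. Suppose it alternates, and let the weights be $w_1,w_2,w_3$. If one of $w_1,w_2$ is at least $\frac32$ times the other, then $\{1,2\},\{3\}$ has error at most $\frac25$ of the weight of each leaf. The same argument applies to $w_2,w_3$. In the remaining case $w_1,w_3>\frac23w_2$, and the single leaf has error rate below $\frac37$.

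(a) The leaf containing input $2$ also contains an input with label $0$. If its value is $C$, these two inputs contribute $|1-C|+|C|\ge1=L_0$. No step reduces the loss, so no nonzero step is accepted.

(b) Since $L_t\le1$, all residuals have absolute value at most $1$, and a radius $r_0\ge1$ does not restrict the step. Each step therefore subtracts the leaf means from the residual $y-F$. Until the first split is used, the residual is $(0,1,0)$ or $(-\frac13,\frac23,-\frac13)$. The first split gives $(0,\frac12,-\frac12)$ or its mirror image. A residual $(0,a,-a)$ is unchanged by two of the partitions, and the third turns it into $(-\frac a2,\frac a2,0)$. By symmetry and induction, the middle residual after $T$ steps is at least $2^{-T}$.

(c) The leaf containing input $2$ has $k\in\{2,3\}$ instances, exactly one of which has label $1$. With $p=e^2/(e^2+e^{-2})$, its value satisfies
\[
-C=\frac{p-1/k}{2p(1-p)}\ge\frac{p-1/2}{2p(1-p)}=\frac{\sinh4}{2}>13 .
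\]
The proposed prediction at input $2$ is below $-11$, so its loss exceeds $22$. But $L_0=2\log(1+e^4)+\log(1+e^{-4})<9$, so the tree is rejected. The multiplier stays at $\gamma\cdot0=0$, and the state never changes.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Axiotis and Sviridenko(2023)]{axiotis}
Axiotis, K., and Sviridenko, M. (2023). Gradient descent converges linearly for logistic regression on separable data. \emph{ICML}. arXiv:2306.14381.

\bibitem[Bach(2010)]{bach}
Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 384--414.

\bibitem[Chen and Guestrin(2016)]{xgboost}
Chen, T., and Guestrin, C. (2016). XGBoost: A scalable tree boosting system. \emph{KDD}, 785--794.

\bibitem[Chowdhary et~al.(2026)]{vpboost}
Chowdhary, A., Newman, E., and Verma, D. (2026). Boost like a (Var)Pro: Trust-region gradient boosting via variable projection. arXiv:2603.23658.

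\bibitem[Cohen et~al.(2017)]{cohen}
Cohen, M.~B., Madry, A., Tsipras, D., and Vladu, A. (2017). Matrix scaling and balancing via box constrained Newton's method and interior point methods. \emph{FOCS}. arXiv:1704.02310.

\bibitem[Friedman(2001)]{friedman}
Friedman, J.~H. (2001). Greedy function approximation: A gradient boosting machine. \emph{Annals of Statistics}, 29, 1189--1232.

\bibitem[Friedman et~al.(2000)]{fht}
Friedman, J., Hastie, T., and Tibshirani, R. (2000). Additive logistic regression: A statistical view of boosting. \emph{Annals of Statistics}, 28, 337--407.

\bibitem[Grubb and Bagnell(2011)]{grubb}
Grubb, A., and Bagnell, J.~A. (2011). Generalized boosting algorithms for convex optimization. \emph{ICML}. arXiv:1105.2054.

\bibitem[Karimireddy et~al.(2018)]{ksj}
Karimireddy, S.~P., Stich, S.~U., and Jaggi, M. (2018). Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

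\bibitem[Luo et~al.(2022)]{luo}
Luo, J., Wei, Z., Man, J., and Xu, S. (2022). TRBoost: A generic gradient boosting machine based on trust-region method. arXiv:2209.13791. Journal version: \emph{Applied Intelligence} (2023), doi:10.1007/s10489-023-05000-w.

\bibitem[Nocedal and Wright(1999)]{nocedal}
Nocedal, J., and Wright, S.~J. (1999). \emph{Numerical Optimization}. Springer.

\bibitem[Soudry et~al.(2018)]{soudry}
Soudry, D., Hoffer, E., Nacson, M.~S., Gunasekar, S., and Srebro, N. (2018). The implicit bias of gradient descent on separable data. \emph{Journal of Machine Learning Research}, 19(70), 1--57.

\bibitem[Sun et~al.(2014)]{sun}
Sun, P., Zhang, T., and Zhou, J. (2014). A convergence rate analysis for LogitBoost, MART and their variant. \emph{ICML}, PMLR 32(2), 1251--1259.

\bibitem[Telgarsky(2012)]{telgarsky}
Telgarsky, M. (2012). A primal-dual convergence analysis of boosting. \emph{Journal of Machine Learning Research}, 13, 561--606.

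\bibitem[Zozoulenko et~al.(2026a)]{zoz1}
Zozoulenko, N., Falkowski, D., Cass, T., and Gonon, L. (2026a). Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581.

\bibitem[Zozoulenko et~al.(2026b)]{zoz2}
Zozoulenko, N., Falkowski, D., Cass, T., and Gonon, L. (2026b). Affine-invariant cubic Newton with weak learners. arXiv:2610.33516.

\end{thebibliography}
\end{document}
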